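# Future Ciphertexts Are Asymptotically Optimal for Proactive Private Aggregation with Colluding Meters

Claude

*Autonomous unpublished manuscript*

***Abstract*—A proactive aggregation protocol lets an untrusted aggregator estimate the total consumption of the smart meters whose reports arrive, without a recovery round. Won, Ma, Yau, and Rao achieve this with *future ciphertexts*, using one noise term for the total and one for each meter. In this paper, we show that their design, with suitably chosen noise and a trusted setup, is asymptotically optimal, including the leading constant. Fix $\epsilon$ and finitely many meter types. Take any proactive protocol that is $(\epsilon,o(1))$-differentially private against $t\to\infty$ colluding meters and has bounded error under a single failure. We prove that one future-ciphertext protocol has at most $1+o(1)$ times its mean square error, simultaneously for all numbers of failures that are negligible compared with $t$ and with the size of each type. For on/off readings, we obtain the optimal error in closed form. For general readings and $\epsilon=1$, Laplace noise with a separate budget division for each type is asymptotically within 4.3% of the optimal root mean square error. For real-valued readings and sufficiently rare failures, no fixed division of the budget is exactly optimal.**

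## I. Introduction and Related Work

Demand response needs the total consumption of many households in real time, while the individual readings must stay private. Masking the readings with keys that sum to zero, and adding noise to the total, provides differential privacy (DP) against an untrusted aggregator. However, one lost report prevents the keys from canceling.

A *reactive* protocol repairs the loss by further rounds of messages [1]. A *proactive* protocol must decode from whichever reports arrive. The binary protocol of Chan, Shi, and Song [6] is proactive, and its error grows polylogarithmically with the number $N$ of meters. Won *et al.* [16] removed this dependence by having the aggregator buffer future ciphertexts, which stand in for lost reports. Their aggregator learns a noisy total, called the *primary result*, and a noisy copy of each reading, called a *sly result*. If the primary result receives a share $\alpha$ of the privacy budget $\epsilon$, the mean square error (MSE) is

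$$2\Big(\frac{GS}{\alpha}\Big)^2+2p\sum_{i=1}^N\Big(\frac{S_i}{\epsilon-\alpha}\Big)^2. \tag{1}$$

Here $p$ is the failure probability, $S_i$ is the sensitivity of meter $i$, and $GS=\max_i S_i$.

The sly results look like an artifact of the construction, and the division of the budget looks like an artifact of the analysis. A different protocol might use dependent noise, nonlinear encryption, or a decoder that adapts to the number of failures. Reconstruction attacks [7] explain why answering many subset sums requires noise. But they lose constant factors, whereas the whole cost of dividing the budget in (1) is a factor of at most two in root mean square error (RMSE).

In this paper, our **main contribution** is a proof that these alternatives gain nothing asymptotically (Theorem 1). We fix $\epsilon$ and finitely many meter types, and consider $(\epsilon,\delta)$-private protocols with $\delta\to0$ and bounded error under a single failure. The number of colluders and the size of each type must be large compared with the number of failures.

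- Compared with Won *et al.* [16], who optimize a parameter of one protocol, we optimize over all proactive protocols. A single future-ciphertext protocol matches any competitor at all the failure counts covered.
- Compared with Vithana *et al.* [15], the closest exact converse we know of, we restrict neither the reports nor the decoder. They find the best covariance for additive Gaussian noise with linear decoding. Their result covers finite systems and fixed $\delta>0$, which ours does not.

Table I summarizes the comparison.

TABLE I: Results on the error of one-round fault-tolerant aggregation.

| Work | Protocols considered | Result |
|---|---|---|
| [6] | Binary protocol | Upper bound |
| [16] | Future ciphertexts, Laplace noise | Upper bound, best common $\alpha$ |
| [15] | Gaussian noise, linear decoders | Optimum within this class |
| This paper | Any setup, reports, and decoder | Asymptotic optimum under collusion |

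Our **other contributions** evaluate this asymptotic optimum. For on/off readings, dividing the budget between two geometric noises is optimal, and not knowing the number of failures costs a factor of exactly $2\cosh(\epsilon/4)$ in RMSE (Sec. IV-C). With individual sensitivities, a separate division for each type improves the RMSE of (1) by a factor of up to two, after which at most a factor of $\sinh(\epsilon/2)/(\epsilon/2)$ remains (Sec. IV-D). For readings in an interval and sufficiently rare failures, we construct noise that beats every fixed division (Sec. IV-E).

We use several known ideas. That a referee can evaluate any subset of the messages is central to ad hoc private simultaneous messages [4]. That colluders can re-evaluate a non-interactive protocol on inputs of their choice is the residual-function attack [3], [12]. A reduction to data-independent noise for a trusted curator appears in [5]. We combine the two attacks with Hoeffding's projection [13] and de Finetti's theorem [2] to extract a primary result and sly results, with *independent* noises, from an arbitrary protocol.

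## II. Preliminaries

### A. Differential privacy

**Definition 1** ([8]). *A randomized algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal A(x)\in E)\le e^\epsilon\Pr(\mathcal A(x')\in E)+\delta$ for all events $E$ and all inputs $x,x'$ that differ in one reading.*

For a real random variable $Y$, let $\ell_Y(d)\in[0,\infty]$ be the least $\ell$ such that

$$\Pr(Y+d\in E)\le e^{\ell}\Pr(Y\in E)\quad\text{for all Borel }E.$$

Laplace noise of scale $\lambda$ has $\ell_Y(d)=|d|/\lambda$ and variance $2\lambda^2$. For independent $Z$ and $L$, the law of $(Z+d,L+d)$ is at most $e^\epsilon$ times that of $(Z,L)$ if and only if $\ell_Z(d)+\ell_L(d)\le\epsilon$. Necessity follows by testing on rectangles.

### B. Least variance of additive noise

The two-sided geometric law, with mass proportional to $e^{-a|n|}$ at $n\in\mathbb Z$, has $\ell(\pm1)=a$ and variance

$$V(a)=\frac1{2\sinh^2(a/2)}=2\sum_{n\ge1}ne^{-na}.$$

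The function $V$ is decreasing and convex. Put $\kappa=\big(\sinh(\epsilon/2)/(\epsilon/2)\big)^2$. Since $\sinh(y)/y$ increases and $\sinh^{-2}y\ge y^{-2}-1/3$, we have

$$V(a)\ge\frac2{\kappa a^2}\quad\text{and}\quad V(a)\ge\frac2{a^2}-\frac16\qquad(0<a\le\epsilon). \tag{2}$$

The optimality of geometric noise is due to Ghosh *et al.* [11]. We need a version with unequal losses in the two directions, which we prove by the cut criterion of [14].

**Lemma 1.** *Let $Y$ have finite variance, let $S>0$, and suppose that $a=(\ell_Y(S)+\ell_Y(-S))/2$ is finite. Then $a>0$ and $\operatorname{Var}Y\ge S^2V(a)$.*

*Proof:* Rescale so that $S=1$. Both $a^\pm=\ell_Y(\pm1)$ are positive, because no probability law is invariant under a shift. Given the fractional part of $Y$, the mass function $P$ of its integer part almost surely satisfies $P(n\pm1)\ge e^{-a^\pm}P(n)$. It suffices to bound the variance of such a $P$.

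Take independent $G^+,G^-,J$, where $G^\pm$ is geometric on $\{0,1,\dots\}$ with ratio $e^{-a^\pm}$, and $J$ takes values in two consecutive integers $n_0,n_0+1$. Choose $J$ so that the mass function $Q$ of $J+G^+-G^-$ has the same mean as $P$.

The ratio $P/Q$ is nonincreasing up to $n_0$ and nondecreasing from $n_0+1$. Hence $\{n:P(n)<Q(n)\}$ is an interval. If it is empty, then $P=Q$. Otherwise, equality of the masses and means forces it to be a bounded interval $[n_1,n_2]$, and

$$\sum_n\big(P(n)-Q(n)\big)(n-n_1)(n-n_2)\ge0.$$

In both cases, $\operatorname{Var}P\ge\operatorname{Var}Q\ge\frac12V(a^+)+\frac12V(a^-)\ge V(a)$. ■

### C. Two known theorems

**De Finetti's theorem** [2]. *The empirical measures of an infinite exchangeable sequence in a Euclidean space converge weakly, almost surely. Given their limit, the terms are i.i.d. with that law.*

**Staircase noise** [10]. *Let $V_{\rm st}(a)$ be the least variance of a variable $Y$ with $\ell_Y(d)\le a$ for all $|d|\le1$. It is attained by a density proportional to $\exp(-a\lfloor|z|+1-\gamma\rfloor)$ for some $\gamma\in[0,1]$.*

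## III. System Model and Problem Definition

### A. Problem definition

We consider one time slot. The meters belong to $r$ types, such as the housing types suggested in [16]. There are $N_\tau$ meters of type $\tau$, and $\tau(i)$ is the type of meter $i$. A reading $x_i$ of type $\tau$ lies in a compact set $X_\tau\subset\mathbb R$ with sensitivity $S_\tau=\max X_\tau-\min X_\tau>0$.

A *proactive protocol* has three parts.

- **Setup.** Variables $R_0,R_1,\dots,R_N$ are drawn from any joint law that does not depend on the readings. The aggregator holds $R_0$, and meter $i$ holds $R_i$. These include all keys, coins, and buffered messages.
- **Reports.** Meter $i$ sends $c_i=f_i(x_i,R_i)$.
- **Decoding.** If the reports of a set $W$ are lost, the aggregator outputs $F_W(R_0,(c_i)_{i\notin W})$.

The functions $f_i$ and $F_W$ need only be measurable. As in [16], the target is the total of the working meters, so the error is $\mathcal E_W=F_W-\sum_{i\notin W}x_i$.

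### B. Trust model

The aggregator is honest but curious, and some meters may collude with it. A protocol is *$(\epsilon,\delta)$-private against $t$ colluders* if, for every set $\mathcal C$ of at most $t$ meters, the view $(R_0,R_{\mathcal C},c_1,\dots,c_N)$ is $(\epsilon,\delta)$-DP in the readings outside $\mathcal C$. This is the view in a slot without failures. Privacy is statistical, so we treat pseudorandom keys as truly random.

### C. Network model

The *profile* of $W$ is $k=(k_1,\dots,k_r)$, where $k_\tau$ counts its meters of type $\tau$. We write $|k|=\sum_\tau k_\tau$. Fix any laws $\pi_\tau$ with support $X_\tau$, and define

$$e(k)=\mathbb E\,\mathcal E_W^2,$$

where $W$ is uniform among the sets of profile $k$ and the readings $x_i\sim\pi_{\tau(i)}$ are independent. Our lower bounds hold for this average error, and therefore for the worst case. Our upper bounds hold for all readings and all $W$.

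## IV. Optimal Protocols and Analysis

### A. Future ciphertexts with general noise

**Definition 2.** *A tuple $(Z,\Lambda_1,\dots,\Lambda_r)$ of noise laws with mean zero and finite variance is **admissible** if*

$$\ell_Z(d)+\ell_{\Lambda_\tau}(d)\le\epsilon\quad\text{for all }\tau\text{ and all }d\in X_\tau-X_\tau. \tag{3}$$

*Let $\mathcal R$ be the convex hull of the variance vectors $(v_0,v_1,\dots,v_r)$ of the admissible tuples.*

In the corresponding *future-ciphertext protocol*, the setup draws $Z$ and $L_i\sim\Lambda_{\tau(i)}$ independently. It gives $L_i$ to meter $i$ and $R_0=Z-\sum_iL_i$ to the aggregator. Meter $i$ reports $c_i=x_i+L_i$, and the output is $R_0+\sum_{i\notin W}c_i$. We allow a public coin to choose among finitely many tuples.

This is the protocol of [16] with its masks removed. There, $R_0$ is the sum of the future ciphertexts, and $c_i$ is the difference between a meter's current and future ciphertexts. For Laplace $Z$, Won *et al.* avoid a trusted setup by using gamma shares, which multiplies $v_0$ by $N/(N-t)$. For general $Z$, we assume a trusted setup.

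**Proposition 1.** *For each $v\in\mathcal R$, some future-ciphertext protocol is $(\epsilon,0)$-private against any number of colluders and has MSE $v_0+\sum_\tau k_\tau v_\tau$ for every failure set of profile $k$.*

*Proof:* Condition on the public coin. The error is $Z-\sum_{i\in W}L_i$, which gives the MSE. The view is equivalent to $\sum_ix_i+Z$, the values $x_i+L_i$, and the colluders' noises. Changing an honest reading by $d$ shifts two coordinates by $d$. These are independent of each other and of the rest, so (3) gives privacy. ■

### B. Lower bound for all proactive protocols

**Theorem 1.** *Fix $\epsilon>0$, the types $(X_\tau,\pi_\tau)$, a bound $\Gamma>0$, and $\eta\in(0,1)$. There is $\zeta\in(0,1)$ with the following property. Let a proactive protocol be $(\epsilon,\delta)$-private against $t$ colluders, where $\delta\le\zeta$, and put*

$$K=\zeta\min(t,N_1,\dots,N_r).$$

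*Suppose that for each $\tau$, some profile with $k_\tau\ge1$ and $|k|\le K$ has $e(k)\le\Gamma$. Then there is a single $v\in\mathcal R$ such that*

$$e(k)\ge(1-\eta)\Big(v_0+\sum_\tau k_\tau v_\tau\Big)\quad\text{for all }|k|\le K. \tag{4}$$

*Proof:* Suppose not, and take a sequence of counterexamples with $\zeta\to0$. We suppress its index. Put $m=\min(t,N_1,\dots,N_r)$. The hypothesis forces $K\ge1$, so $m\to\infty$.

Let the setup assign the roles of the meters by a public, uniformly random permutation within each type. This preserves privacy and $e(k)$. We may therefore assume that the protocol is symmetric in law under such permutations.

*Step 1: Simulated failures.* For a profile $k$, let $\mathbb E_W$ average over $W$ alone, and define

$$A^k=\mathbb E_W\mathcal E_W,\qquad B_i^k=A^k-\mathbb E_W[\mathcal E_W\mid i\in W]\quad(k_{\tau(i)}\ge1).$$

These are functions of the setup and the readings. They will become the noises of the primary and sly results.

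Fix the setup and the readings, and put

$$D=\sum_{i\in W}B_i^k,\qquad q=\sum_{i:\,k_{\tau(i)}\ge1}\frac{k_{\tau(i)}}{N_{\tau(i)}}(B_i^k)^2 .$$

The $B_i^k$ sum to zero within each type. Since $W$ samples each type independently and without replacement, $\mathbb E_WD^2\le q$. By the definition of $B_i^k$, we also have $\mathbb E_W[(\mathcal E_W-A^k)D]=-q$. Expanding $\mathbb E_W(\mathcal E_W-A^k+D)^2\ge0$ gives $\mathbb E_W\mathcal E_W^2\ge(A^k)^2+q$. By symmetry,

$$e(k)\ge\mathbb E(A^k)^2+\sum_{\tau:\,k_\tau\ge1}k_\tau\,\mathbb E(B^k_{i_\tau})^2, \tag{5}$$

where $i_\tau$ is any meter of type $\tau$. We also record two properties.

(a) $B_i^k-A^k$ does not depend on $x_i$. Indeed, if $i\in W$, neither the output nor the target involves $x_i$.

(b) An aggregator holding all the reports can evaluate every $F_W$. It can therefore compute

$$A^k+\sum_l\Pr(l\notin W)\,x_l\quad\text{and}\quad B_i^k+\sum_l\big[\Pr(l\notin W)-\Pr(l\notin W\mid i\in W)\big]x_l .$$

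If $|k|\le K$, every coefficient in the first sum is within $\zeta$ of 1. In the second sum, the coefficient of $x_i$ is within $\zeta$ of 1, and the others are within $\zeta$ of 0.

*Step 2: Choice of profiles.* Call $k$ *good* if $|k|\le K$ and $e(k)\le\Gamma(1+|k|)$. Let $k^0$ minimize $\mathbb E(A^k)^2$ over the good profiles, with minimum $u_0$. Let $k^\tau$ minimize $\mathbb E(B^k_{i_\tau})^2$ over the good profiles with $k_\tau\ge1$, with minimum $u_\tau$. By the hypothesis and (5), these minima exist and are at most $\Gamma$. Consequently,

$$e(k)\ge u_0+\sum_\tau k_\tau u_\tau\quad\text{for all }|k|\le K. \tag{6}$$

For good $k$ this follows from (5), and for the others from $e(k)>\Gamma(1+|k|)$.

Pass to a subsequence on which $u\to u^*$. It suffices to find $v\in\mathcal R$ with $v\le u^*$ in every coordinate. Then eventually $u\ge(1-\eta)v$, and (6) contradicts the failure of (4).

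*Step 3: Averaging over the colluders.* Let $\mathcal C$ contain $s=\lfloor m/(2r)\rfloor$ meters of each type, and call the other meters honest. Write $\widetilde Y$ for the average of $Y$ over the readings in $\mathcal C$. For honest $i$, put

$$Z=\widetilde{A^{k^0}},\qquad B_i=B_i^{k^{\tau(i)}},\qquad L_i=\widetilde{B_i}.$$

By Jensen's inequality, $\mathbb EZ^2\le u_0$ and $\mathbb EL_i^2\le u_{\tau(i)}$. We claim that for all honest $i$ and $j$, including $i=j$,

$$\mathbb E\operatorname{Var}_{x_j}Z\le4r\Gamma\zeta,\qquad\mathbb E\operatorname{Var}_{x_j}L_i\le4r\Gamma\zeta. \tag{7}$$

Let $Y$ be one of $A^{k^0},\dots,A^{k^r}$, or $B_i$ with $i\ne j$ honest. Then $\mathbb EY^2\le\Gamma(1+K)\le2\Gamma\zeta m$. Condition on the setup and on the readings outside $\mathcal C\cup\{j\}$. Under this conditioning, the functions $\mathbb E[Y\mid x_l]-\mathbb EY$, for $l\in\mathcal C\cup\{j\}$, are projections of $Y$ onto mutually orthogonal subspaces. Their second moments therefore sum to at most that of $Y$.

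The term $l=j$ has second moment $\operatorname{Var}_{x_j}\widetilde Y$. After removing the conditioning, the $s+1$ terms of type $\tau(j)$ contribute equally, by symmetry. Hence

$$\mathbb E\operatorname{Var}_{x_j}\widetilde Y\le\frac{\mathbb EY^2}{s+1}\le4r\Gamma\zeta .$$

This proves (7) except for $L_j$. By (a), $L_j$ differs from $\widetilde{A^{k^{\tau(j)}}}$ by a quantity that does not depend on $x_j$, so that case follows too.

*Step 4: Privacy in the limit.* Number the honest meters within each type. Let $L_{\tau,h}$ be the variable $L_i$ of the $h$th honest meter of type $\tau$, or zero if there is no such meter. Put $\mathbf L_h=(L_{1,h},\dots,L_{r,h})$.

Every coordinate of $(Z,\mathbf L_1,\mathbf L_2,\dots)$ has second moment at most $\Gamma$. By tightness, a subsequence converges in law, in the product topology, to some $(Z^*,\mathbf L_1^*,\mathbf L_2^*,\dots)$. Each type has at least $m/2\to\infty$ honest meters, so the limit is invariant in law under finite permutations of $h$. By Fatou's lemma,

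$$\mathbb E(Z^*)^2\le u_0^*,\qquad\mathbb E(L^*_{\tau,1})^2\le u_\tau^*. \tag{8}$$

Fix $\tau$ and $H\ge2$, and let $j$ be the first honest meter of type $\tau$. Put

$$\Xi=(Z,L_{\tau,1},\mathbf L_2,\dots,\mathbf L_H),\qquad\mathbf e=(1,1,0,\dots,0).$$

Using $R_{\mathcal C}$, the aggregator can generate the colluders' reports for any readings. It can thus average the quantities in (b) over those readings. Given also all readings other than $x_j$, it can compute $\Xi+x_j\mathbf b$, where $\mathbf b$ is deterministic and $\|\mathbf b-\mathbf e\|_\infty\le\zeta$.

Let $g$ be a Lipschitz function with values in $[0,1]$. Let $U,U'$ be neighborhoods of points $a,a'\in X_\tau$. Both have positive $\pi_\tau$-measure. Averaging the DP inequality gives

$$\mathbb E[g(\Xi+x_j\mathbf b)\mid x_j\in U]\le e^\epsilon\,\mathbb E[g(\Xi+x_j\mathbf b)\mid x_j\in U']+\zeta. \tag{9}$$

By (7), $\Xi-\mathbb E_{x_j}\Xi\to0$ in mean square. The vector $\mathbb E_{x_j}\Xi$ is independent of $x_j$ and has the same limit $\Xi^*$ as $\Xi$. So the left side of (9) converges to $\int\mathbb Eg(\Xi^*+x\mathbf e)\,\pi_\tau(dx\mid U)$, and similarly on the right. Shrinking $U$ and $U'$ after taking this limit yields

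$$\mathbb Eg(\Xi^*+a\mathbf e)\le e^\epsilon\,\mathbb Eg(\Xi^*+a'\mathbf e).$$

Since $g$ is arbitrary,

$$\operatorname{law}(\Xi^*+d\mathbf e)\le e^\epsilon\operatorname{law}(\Xi^*)\quad\text{for all }d\in X_\tau-X_\tau. \tag{10}$$

The monotone class theorem extends (10) to $H=\infty$.

*Step 5: Independence.* The sequence $((Z^*,\mathbf L_h^*))_{h\ge1}$ is exchangeable. Its limiting empirical measure is the product of the point mass at $Z^*$ and a random law $\nu$ on $\mathbb R^r$. By de Finetti's theorem, $\mathbf L_1^*$ has law $\nu$ given $(Z^*,\nu)$. Therefore, given $\nu$ alone, $Z^*$ and $L^*_{\tau,1}$ are independent. Denote their conditional laws by $\mu$ and $\nu_\tau$. The law $\mu$ is the same for every $\tau$.

The measure $\nu$ is a function of $\mathbf L_2^*,\mathbf L_3^*,\dots$, which are not shifted in (10). Hence, for each Borel $E\subset\mathbb R^2$ and each $d\in X_\tau-X_\tau$, almost surely

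$$\Pr\big((Z^*+d,L^*_{\tau,1}+d)\in E\mid\nu\big)\le e^\epsilon\Pr\big((Z^*,L^*_{\tau,1})\in E\mid\nu\big).$$

Outside one null set, this holds for all $\tau$, a countable dense set of $d$, and a countable generating algebra of sets $E$. It extends to all $E$ by the monotone class theorem, and to all $d$ by weak continuity of translation.

Thus $(\mu,\nu_1,\dots,\nu_r)$, after centering, is almost surely admissible. Its variance vector lies in the convex set $\mathcal R\subset\mathbb R^{r+1}$, and so does the expectation $v$ of that vector. By (8), $v\le u^*$, as Step 2 required. ■

If a constant fraction of the meters may collude and each type contains a constant fraction of the meters, Theorem 1 covers any $o(N)$ failures. For a bounded number of failures, it suffices that $t$ tends to infinity, however slowly.

To apply the theorem, we need the following description of $\mathcal R$.

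**Lemma 2.** *For each $v\in\mathcal R$ and each $\tau$, there is $\alpha_\tau\in(0,\epsilon)$ such that $v_0\ge S_\tau^2V(\alpha_\tau)$ and $v_\tau\ge S_\tau^2V(\epsilon-\alpha_\tau)$.*

*Proof:* For an admissible tuple, take $\alpha_\tau=(\ell_Z(S_\tau)+\ell_Z(-S_\tau))/2$, and apply (3) and Lemma 1. For a convex combination, average these values and use the convexity of $V$. ■

### C. Optimal error by meter failure probability

**Corollary 1.** *Fix $w_1,\dots,w_r>0$, and let meters of type $\tau$ fail independently with probability $w_\tau/N_\tau$. As $t,N_1,\dots,N_r\to\infty$ and $\delta\to0$, the optimal MSE of proactive protocols that are $(\epsilon,\delta)$-private against $t$ colluders converges to*

$$M(w)=\inf_{v\in\mathcal R}\Big(v_0+\sum_\tau w_\tau v_\tau\Big).$$

*Proof:* Proposition 1 gives the upper bound. For the lower bound, consider protocols with MSE at most $M(w)+1$. The probability that exactly one meter fails, and that it has type $\tau$, has a positive limit. So the error of that profile is bounded, and Theorem 1 eventually applies for any fixed $\eta$, with $K\to\infty$.

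The random profile has bounded second moment. Hence $\Pr(|k|\le K)\to1$ and $\mathbb E[k_\tau\mathbf 1_{|k|\le K}]\to w_\tau$. Averaging (4) gives an MSE of at least $(1-\eta-o(1))M(w)$. ■

For on/off readings, such as whether a household sheds its load, the optimum is explicit.

**Theorem 2.** *Let $r=1$ and $X_1=\{0,1\}$. Under the hypotheses of Theorem 1, there is $\alpha\in(0,\epsilon)$ such that*

$$e(k)\ge(1-\eta)\big(V(\alpha)+kV(\epsilon-\alpha)\big)\quad\text{for all }k\le K.$$

*Every curve $V(\alpha)+kV(\epsilon-\alpha)$ is attained by a future-ciphertext protocol. In particular,*

$$M(w)=\inf_{0<\alpha<\epsilon}\left[\frac1{2\sinh^2(\alpha/2)}+\frac w{2\sinh^2((\epsilon-\alpha)/2)}\right]. \tag{11}$$

*Proof:* The lower bound combines Theorem 1 and Lemma 2. Two-sided geometric noises with parameters $\alpha$ and $\epsilon-\alpha$ are admissible and attain the curve. ■

Because one $\alpha$ serves all $k$, no decoder can make up for an unknown failure rate. In the next statement, $M(k)$ is given by (11), including at $k=0$.

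**Corollary 2.** *For on/off readings, let $\rho^*=4\cosh^2(\epsilon/4)$. The equal division $\alpha=\epsilon/2$ achieves $e(k)\le\rho^*M(k)$ for all $k$. For any $\rho<\rho^*$, no protocol that is $(\epsilon,\delta)$-private against $t$ colluders achieves $e(k)\le\rho M(k)$ for all $k$, once $t$ and $N$ are large enough and $\delta$ is small enough.*

*Proof:* We have $\rho^*=V(\epsilon/2)/V(\epsilon)$ and $M(k)\ge(k+1)V(\epsilon)$, which gives the first claim. For the second, apply Theorem 2 with $\Gamma=\rho M(1)$, at $k=0$ and at $k=\lfloor K\rfloor\to\infty$. Since $M(0)=V(\epsilon)$ and $M(k)/k\to V(\epsilon)$,

$$(1-\eta)\max\{V(\alpha),V(\epsilon-\alpha)\}\le(\rho+o(1))V(\epsilon).$$

The maximum is at least $V(\epsilon/2)$, a contradiction for small $\eta$. ■

### D. Error reduction by individual sensitivity

Formula (1) charges every meter the same $\alpha$ for the primary result. But Laplace noise of scale $\lambda$ costs a meter of type $\tau$ only $S_\tau/\lambda$. In the spirit of individual privacy accounting [9], we give the remainder to its sly result. For $\lambda>GS/\epsilon$, this yields admissible Laplace noises with MSE

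$$e_\lambda(k)=2\lambda^2+2\sum_\tau k_\tau\Big(\frac{S_\tau}{\epsilon-S_\tau/\lambda}\Big)^2. \tag{12}$$

**Theorem 3.** *Under the hypotheses of Theorem 1, there is $\lambda>GS/\epsilon$ such that $e(k)\ge(1-\eta)e_\lambda(k)/\kappa$ for all $|k|\le K$. Moreover,*

$$M(w)\le\inf_\lambda e_\lambda(w)\le\kappa M(w).$$

*Proof:* Given $v\in\mathcal R$, choose $\lambda$ with $2\lambda^2=\kappa v_0$. Lemma 2 and (2) give $S_\tau/\lambda\le\alpha_\tau<\epsilon$ and

$$\kappa v_\tau\ge\frac{2S_\tau^2}{(\epsilon-\alpha_\tau)^2}\ge\frac{2S_\tau^2}{(\epsilon-S_\tau/\lambda)^2}.$$

Hence $e_\lambda(k)\le\kappa(v_0+\sum_\tau k_\tau v_\tau)$ for every nonnegative vector $k$. The claims follow from Theorem 1 and the admissibility of the noises in (12). ■

To compare (12) with (1), put $w_\tau=pN_\tau$ and $\Sigma=\sum_\tau w_\tau S_\tau^2$. The best common $\alpha$ in (1) gives

$$2\big(GS^{2/3}+\Sigma^{1/3}\big)^3/\epsilon^2.$$

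This is at most $4\inf_\lambda e_\lambda(w)$, because $e_\lambda(w)\ge2(GS^2+\Sigma)/\epsilon^2$.

The factor 4 is approached when a few large consumers share a group with many small ones. Take $(S_1,w_1)=(1,y)$ and $(S_2,w_2)=(y,y^{-2})$, and let $y\to0$. The minimum of (1) tends to $16/\epsilon^2$, while that of (12) tends to $4/\epsilon^2$.

### E. Error reduction beyond a fixed division

Condition (3) lets the division of the budget depend on the size of the change $d$, which sequential composition does not exploit. For readings in $[0,1]$, the best that a fixed division can achieve with any additive noises is

$$M_{\rm div}(w)=\inf_{\alpha+\beta=\epsilon}\big[V_{\rm st}(\alpha)+wV_{\rm st}(\beta)\big].$$

**Theorem 4.** *Let $r=1$ and $X_1=[0,1]$. For every $\epsilon>0$, we have $M(w)<M_{\rm div}(w)$ for all sufficiently small $w>0$.*

*Proof:* Below, $b_1,b_2>0$ depend only on $\epsilon$. Let $w\le1$, and consider any division of cost at most $M_{\rm div}(1)+1$. Swapping the shares if necessary does not increase the cost, so assume $\beta\le\alpha$. Lemma 1 gives $V_{\rm st}\ge V$, so (2) implies $\beta\ge b_1\sqrt w$.

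We first locate the optimal staircase for $\alpha$. Let $G$ be geometric on $\{0,1,\dots\}$ with ratio $e^{-\alpha}$, and put

$$n(z)=\lfloor|z|+1-\gamma\rfloor,\qquad\psi(y)=\mathbb E(G+y)^2.$$

Since $e^{-\alpha n(z)}=\Pr(G+\gamma>|z|)$, the staircase has density $P(z)=e^{-\alpha n(z)}/(2\mathbb E(G+\gamma))$. Its variance satisfies

$$\sigma^2(\gamma)=\frac{\mathbb E(G+\gamma)^3}{3\,\mathbb E(G+\gamma)},\qquad\frac{d\sigma^2}{d\gamma}=\frac{\psi(\gamma)-\sigma^2(\gamma)}{\mathbb E(G+\gamma)}.$$

At $\gamma=1/2$, we have $\sigma^2=V(\alpha)+1/12$ and $\psi=V(\alpha)+1/4$. Thus $V_{\rm st}(\alpha)\le\psi(1/2)-1/6$.

The endpoint $\gamma=1$ is not a minimizer, since the derivative there would then be positive. Neither is $\gamma=0$, which gives the same law. So the optimal $\gamma$ satisfies $\psi(\gamma)=V_{\rm st}(\alpha)$. As $\psi$ is increasing, with slope at most $2\mathbb EG+1$ on $[0,1/2]$,

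$$\psi(1/2)-\psi(\gamma)\ge\frac16,\qquad\frac12-\gamma\ge\frac1{6(2\mathbb EG+1)}. \tag{13}$$

Now let $Z$ have density proportional to $P(z)e^{-\beta\varphi(z)}$, where

$$\varphi(z)=\max\{0,\ n(z)-\gamma-|z|\}\in[0,1].$$

We claim that $\ell_Z(d)\le\epsilon-\beta|d|$ for $|d|\le1$. It suffices to show, for $|z-z'|\le1$, that

$$\alpha\big(n(z')-n(z)\big)+\beta\big(\varphi(z')-\varphi(z)\big)\le\alpha+\beta(1-|z-z'|).$$

If $n(z')\le n(z)$, the left side is at most $\beta\le\alpha$. Otherwise $n(z')=n(z)+1$, and we need $\varphi(z')-\varphi(z)\le1-|z-z'|$. This is immediate if $\varphi(z')=0$. Two cases remain.

- If $n(z)=0$, then $|z|<\gamma$, so $\varphi(z')=1-\gamma-|z'|\le1-|z-z'|$.
- If $n(z)\ge1$, then $z$ and $z'$ have the same sign, so $\varphi(z')-\varphi(z)\le1-|z'|+|z|=1-|z-z'|$.

Hence $Z$ and Laplace noise of scale $1/\beta$ form an admissible pair.

Next we bound the variance of $Z$. Using $\int(z^2-V_{\rm st}(\alpha))P(z)\,dz=0$ and summing over the steps of $P$,

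$$\big(V_{\rm st}(\alpha)-\operatorname{Var}Z\big)\int Pe^{-\beta\varphi}=\frac{\mathbb EG}{\mathbb EG+\gamma}\int_\gamma^{1-\gamma}\big(\psi(y)-\psi(\gamma)\big)\big(1-e^{-\beta(1-\gamma-y)}\big)\,dy .$$

The integrand on the right is nonnegative. Restrict it to $y\ge1/2$, and use (13), $\alpha\in[\epsilon/2,\epsilon]$, and $\int Pe^{-\beta\varphi}\le1$. This gives $\operatorname{Var}Z\le V_{\rm st}(\alpha)-b_2\beta$.

By (2), the Laplace noise has variance $2/\beta^2\le V_{\rm st}(\beta)+1/6$. Taking the infimum over the divisions,

$$M(w)\le M_{\rm div}(w)-b_1b_2\sqrt w+w/6,$$

which is less than $M_{\rm div}(w)$ for small $w$. ■

## V. Evaluation

We evaluate the limiting bounds for one type with readings in $[0,GS]$ and $w=Np$ expected failures. Lemma 2, (2), and (12) give

$$\frac{2(1+w^{1/3})^3}{\epsilon^2}-\frac{1+w}6\ \le\ \frac{M(w)}{GS^2}\ \le\ \frac{2(1+w^{1/3})^3}{\epsilon^2}.$$

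The right side corresponds to (1) with its best $\alpha$. Table II lists the square roots of both sides for $\epsilon=1$. The values $w=0.02$ and $w=2$ are those of the two failure scenarios simulated in [16].

TABLE II: Limiting RMSE in units of $GS$, for $\epsilon=1$.

| $w$ | Formula (1), best $\alpha$ | Lower bound for all protocols | Possible reduction |
|---|---|---|---|
| 0.02 | 2.027 | 1.985 | at most 2.1% |
| 0.2 | 2.821 | 2.785 | at most 1.3% |
| 2 | 4.805 | 4.752 | at most 1.1% |

For several types, Theorem 3 places (12) within a factor $\sqrt\kappa=2\sinh(1/2)<1.043$ of the optimal limiting RMSE. These figures describe the limit in Corollary 1. They are not guarantees for a particular finite $N$.

## VI. Conclusion

We have shown that, when colluders and meters of each type far outnumber the failures, an accurate proactive protocol contains a future-ciphertext protocol in the limit. Simulated failures expose the sly results, colluders make their noise additive, and a large population makes that noise conditionally independent of the noise in the total. This reduces the optimal error to a choice of noise laws. We solved that problem exactly for on/off readings, and within a factor $\kappa$ in MSE in general.

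The threshold $\zeta$ comes from compactness, so we obtain no rate of convergence. We leave open the optimum for a fixed number of colluders, including none, and a closed form for $M(w)$ when the readings fill an interval.
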